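# Short Proofs for the Type II Inequalities of Black Start Allocation

Claude

*Autonomous unpublished manuscript*

While a power system is being restored, every energized island must contain an operating generator. Patsakis, Aravena, Rajan, and Oren (2020) strengthened integer programming models of this requirement with an exponential family of inequalities, called Type II. They showed that the family is valid and polynomially separable, and they identified facets for complete graphs with one generator per bus. We give simpler, self-contained proofs of these results. Validity follows from the flow equations by deleting one bus from a minimal violated set. Separation takes one minimum cut. For graphs with one generator per bus and no isolated bus, a calculation on states with at most two energized buses identifies Type II facets, and we show that the family contains no others. We recover all the original facet statements, except in cases with one or two buses where they are false.

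*Subject classifications:* Integer programming, polyhedral combinatorics, power system restoration

## 1. Introduction

Recovery from a wide-area blackout begins at the few generators that can start without outside power. Energized islands grow around these units and eventually merge. The black start allocation problem asks where to place such units. A model of it must rule out islands that have no running generator, a requirement known as the Island Energization (IE) constraint.

Patsakis et al. (2020) study the binary points that satisfy this constraint. Their main theoretical result, stated across their Propositions 3–8 and Corollary 1, has three parts:

1. The Type II inequalities are valid on every network.
2. Their slack is submodular, and they can be separated in polynomial time.
3. On a complete graph with one generator per bus, the IE polytope is full-dimensional and three specified kinds of inequality define facets.

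Our goal is to prove this result with less work. We prove the first two parts in their original generality. We prove the third on larger classes of graphs and make explicit the minimum number of buses it needs. No result of Patsakis et al. is used. Beyond linear algebra, the only outside fact we need is that a minimum $s$–$t$ cut in a digraph with nonnegative rational capacities can be found in polynomial time (Edmonds and Karp 1972). Their comparisons of formulations, NP-hardness result, and active power reformulation are separate matters, which we do not revisit.

## 2. Literature Review

### 2.1. Island Energization Constraints

Flow and cut-set formulations of the IE constraint are compared in Patsakis et al. (2019). The Type II inequalities come from Patsakis et al. (2020), and we know of no later proof of their properties.

Their validity proof adds an arbitrary bus to a set, by induction, and distinguishes three cases. The hardest case builds an auxiliary multigraph, shows that it is connected, and counts its edges. Their separation result invokes general submodular function minimization. Their four polyhedral propositions use four lists of points, each with its own linear independence argument.

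We keep the induction but let the flow equations choose the bus, which removes both the cases and the auxiliary graph. We also reuse test points from their appendix. Applying the standard indirect method (Nemhauser and Wolsey 1988) to these points merges three of the four polyhedral proofs into one calculation. Our proof of the fourth is a condensed form of theirs.

### 2.2. Connected Subgraph Polyhedra

Type II inequalities are close relatives of partition inequalities (Grötschel and Monma 1990, Chopra and Rao 1994) and of generalized subtour elimination constraints (Goemans 1994). Connectivity conditions for facets are also familiar from that work.

The usual argument for partition inequalities gives the shortest alternative validity proof that we know. One converts the flow into paths to generators, contracts the generators and the buses outside the given set to a root, and uses the fact that a connected graph on $k+1$ nodes has at least $k$ edges. Our proof needs none of these three steps. Its two ingredients are nevertheless classical. Summing conservation equations is the usual derivation of cut-set inequalities, and following an edge across a cut is the usual way to grow a spanning tree (e.g., Prim 1957).

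The separation problem is an instance of the selection problem of Rhys (1970). Our network applies the cut technique of Picard and Ratliff (1975), which Padberg and Wolsey (1983) used for spanning tree constraints.

## 3. Notation

Let $(N,E)$ be the loopless undirected graph of buses and branches, and let $A$ be an arbitrary orientation of $E$. Let $G$ be the set of generators and $G(i)$ the set of those at bus $i$. If bus $i$ has exactly one generator, we call it $g(i)$. Put $d=|N|+|E|+|G|$.

We call branches and generators *links*. The *ends* of a branch are its two buses, and the only end of a generator is its bus. For $S\subseteq N$, let $L(S)$ be the set of links with at least one end in $S$.

A vector $\boldsymbol u\in\mathbb R^d$ has a coordinate for each bus and each link, with the value 1 meaning energized. For a set $X$ of buses and links, we write $u(X)=\sum_{x\in X}u_x$, and $\chi(X)$ denotes the incidence vector of $X$.

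## 4. Island Energization Model

We use the same feasible region as Patsakis et al. (2020, Section 5.1). It is the set $H$ of all $\boldsymbol u\in\{0,1\}^d$ for which some real flow $\boldsymbol\varphi$ satisfies

$$u_\ell\le u_i\quad\text{for every link }\ell\text{ and every end }i\text{ of }\ell, \tag{1a}$$

$$0\le\varphi_g\le u_g,\ \ g\in G,\qquad |\varphi_{ij}|\le u_{ij},\ \ (ij)\in A, \tag{1b}$$

$$\sum_{j:(ji)\in A}\varphi_{ji}-\sum_{j:(ij)\in A}\varphi_{ij}+\sum_{g\in G(i)}\varphi_g=\frac{u_i}{|N|},\quad i\in N. \tag{1c}$$

The origin belongs to $H$. So does every *single-island state*, by which we mean the incidence vector of a connected subgraph together with one or more generators at its buses. Indeed, one of these generators can send $1/|N|$ units along a simple path to each bus of the subgraph, and no link then carries more than one unit.

## 5. Valid Inequalities for the Island Energization Constraints

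### 5.1. The Type II Family

The Type II inequalities are

$$f_S(\boldsymbol u):=u(L(S))-u(S)\ \ge\ 0,\qquad S\subseteq N. \tag{2}$$

The following statements hold on every network. They contain Propositions 3 and 4 and Corollary 1 of Patsakis et al. (2020), and are proved in appendix EC.1.

PROPOSITION 1. *Every $\boldsymbol u\in H$ satisfies (2).*

PROPOSITION 2. *For $\boldsymbol u\in[0,1]^d$, the function $S\mapsto f_S(\boldsymbol u)$ is submodular. Up to an additive constant, it is the $s$–$t$ cut function of a network with $|N|+2$ nodes, $|E|+2|N|$ arcs, and nonnegative capacities.*

COROLLARY 1. *At any rational $\boldsymbol u\in[0,1]^d$, one minimum cut computation separates (2) in polynomial time.*

### 5.2. Polyhedral Analysis

The original analysis assumes a complete graph. We work under the following condition instead. The proofs are in appendix EC.2.

ASSUMPTION 1. *Every bus has exactly one generator and at least one neighbor.*

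PROPOSITION 3. *Under Assumption 1, $\operatorname{conv}(H)$ has dimension $d$. For nonempty $S\subseteq N$, the inequality $f_S\ge0$ defines a facet if and only if (i) $S$ induces a connected subgraph and (ii) every bus outside $S$ has a neighbor outside $S$.*

Patsakis et al. also treat two cases of the cut-set, or Type I, inequalities. For a single bus $n$, the Type I inequality is exactly $f_{\{n\}}\ge0$, so Proposition 3 covers it. For the whole bus set, the Type I inequalities are

$$u(G)-u_n\ge0,\qquad n\in N. \tag{3}$$

PROPOSITION 4. *Suppose that Assumption 1 holds and that $(N,E)$ is connected and remains so after deleting any one branch. Then each inequality (3) defines a facet of $\operatorname{conv}(H)$.*

Specializing to complete graphs gives Propositions 5–8 of Patsakis et al. (2020). Their statements leave the lower bounds on $|N|$ implicit. The corollary shows that these bounds are necessary, so no valid case is lost.

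COROLLARY 2. *Let $(N,E)$ be complete, with one generator per bus.*

*(a) $\operatorname{conv}(H)$ is full-dimensional exactly when $|N|\ge2$, and $f_N\ge0$ defines a facet exactly when $|N|\ge2$.*

*(b) For $n\in N$, each of $f_{\{n\}}\ge0$ and $u(G)\ge u_n$ defines a facet exactly when $|N|\ge3$.*

## 6. Conclusions and Future Research

The Type II inequalities hold because any violated set would contain a smaller violated set. They can be separated by the same minimum cut routine that serves the cut-set formulation. Under Assumption 1, two elementary graph conditions decide which of them define facets.

We have not studied facets when some buses lack generators, and we have not run computations. A natural next step is to test whether minimum cut separation makes it worthwhile to add these inequalities at fractional points during branch and cut.

# Proofs of Statements

Each result is restated before its proof.

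## EC.1. Proofs of Statements of Section 5.1

### EC.1.1. Proof of Proposition 1

PROPOSITION 1. *Every $\boldsymbol u\in H$ satisfies (2).*

*Proof.* Suppose not, and let $S$ be an inclusion-minimal set with $f_S(\boldsymbol u)<0$. Then $u(S)>0$. Sum (1c) over $S$. The right side is positive, and the flows on branches inside $S$ cancel. Hence some link $\ell$ with exactly one end $i$ in $S$ carries nonzero flow, and (1b) forces $u_\ell=1$. Deleting $i$ from $S$ removes $\ell$ from $L(S)$, so

$$f_{S\setminus\{i\}}(\boldsymbol u)\ \le\ f_S(\boldsymbol u)-u_\ell+u_i\ \le\ f_S(\boldsymbol u)\ <\ 0.$$

This contradicts minimality. $\square$

### EC.1.2. Proof of Proposition 2

PROPOSITION 2. *For $\boldsymbol u\in[0,1]^d$, the function $S\mapsto f_S(\boldsymbol u)$ is submodular. Up to an additive constant, it is the $s$–$t$ cut function of a network with $|N|+2$ nodes, $|E|+2|N|$ arcs, and nonnegative capacities.*

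*Proof.* We have $L(S\cup T)=L(S)\cup L(T)$ and $L(S\cap T)\subseteq L(S)\cap L(T)$. Since $\boldsymbol u\ge0$ and $u(S)$ is additive in $S$, submodularity follows.

Give each arc $(ij)\in A$ capacity $u_{ij}$. Add nodes $s$ and $t$. For each bus $i$, add an arc $(s,i)$ of capacity $u(G(i))+\sum_{j:(ij)\in A}u_{ij}$ and an arc $(i,t)$ of capacity $u_i$.

Consider the cut with sink side $S\cup\{t\}$. The arcs from $s$ to $S$ count the generators at $S$ and the branches with tail in $S$. The arcs from $N\setminus S$ to $S$ count the remaining links of $L(S)$. The arcs from $N\setminus S$ to $t$ contribute $u(N\setminus S)$. The capacity is therefore

$$u(L(S))+u(N\setminus S)=f_S(\boldsymbol u)+u(N).\qquad\square$$

### EC.1.3. Proof of Corollary 1

COROLLARY 1. *At any rational $\boldsymbol u\in[0,1]^d$, one minimum cut computation separates (2) in polynomial time.*

*Proof.* A minimum cut in the network above yields a set $S$ minimizing $f_S(\boldsymbol u)$. Either its inequality is violated, or all of (2) hold. $\square$

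## EC.2. Proofs of Statements of Section 5.2

Let $a$ be a linear form that is nonnegative on $H$, and call $\boldsymbol u\in H$ *tight* if $a(\boldsymbol u)=0$. The origin is tight. Hence the face defined by $a\ge0$ has dimension $d-k$, where $k$ is the dimension of the space of linear forms that vanish at all tight points. When $\operatorname{conv}(H)$ is full-dimensional and $a\neq0$, this gives two standard tests.

- **(T1)** The face is a facet if every form vanishing at all tight points is a multiple of $a$.
- **(T2)** The face is not a facet if $a$ is the sum of two linearly independent forms that are nonnegative on $H$, since both then vanish at all tight points.

### EC.2.1. Proof of Proposition 3

PROPOSITION 3. *Under Assumption 1, $\operatorname{conv}(H)$ has dimension $d$. For nonempty $S\subseteq N$, the inequality $f_S\ge0$ defines a facet if and only if (i) $S$ induces a connected subgraph and (ii) every bus outside $S$ has a neighbor outside $S$.*

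*Proof.* For each bus $i$, and each branch $(ij)$ with its ends taken in either order, consider the single-island states

$$\boldsymbol x^i=\chi(\{g(i),i\}),\qquad \boldsymbol y^{ij}=\boldsymbol x^i+\chi(\{(ij),j\}),\qquad \boldsymbol z^{ij}=\boldsymbol x^i+\boldsymbol x^j+\chi(\{(ij)\}).$$

Let $S\subseteq N$, and let $c$ be a linear form that vanishes at all points tight for $f_S$. The states listed below are tight, by (2). Evaluating $c$ at them gives the last column.

| Tight states | Range | Consequence |
|---|---|---|
| $\boldsymbol x^i$ | $i\in N$ | $c_{g(i)}=-c_i$ |
| $\boldsymbol y^{ij}$ | $j\in S$ | $c_{ij}=-c_j$ |
| $\boldsymbol y^{ij}$ and $\boldsymbol z^{ij}$ | $i,j\notin S$ | $c_{ij}=c_j=0$ |

*Dimension.* Take $S=\emptyset$, so that all of $H$ is tight. Every bus has a neighbor, so the third and first rows give $c=0$. Thus $\operatorname{conv}(H)$ has dimension $d$.

*Sufficiency.* Let $S\ne\emptyset$ satisfy (i) and (ii). By the second row and (i), all buses in $S$ have a common coefficient $-\lambda$, and all branches in $L(S)$ have coefficient $\lambda$. By the third row and (ii), all other buses and branches have coefficient zero. The first row now gives $c=\lambda f_S$, and (T1) applies.

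*Necessity.* If (i) fails, split $S$ into nonempty sets $S_1,S_2$ with no branch between them. Then $f_S=f_{S_1}+f_{S_2}$. If (ii) fails at a bus $j\notin S$, then

$$f_S=f_{S\cup\{j\}}+(u_j-u_{g(j)}).$$

In each case the two summands are nonnegative on $H$, by Proposition 1 and (1a). They are nonzero and involve different sets of bus variables, so they are linearly independent and (T2) applies. $\square$

### EC.2.2. Proof of Proposition 4

PROPOSITION 4. *Suppose that Assumption 1 holds and that $(N,E)$ is connected and remains so after deleting any one branch. Then each inequality (3) defines a facet of $\operatorname{conv}(H)$.*

*Proof.* If $u_n=1$, summing (1c) over $N$ shows that some generator is energized. So (3) is valid.

Every single-island state that contains $n$ and exactly one generator is tight. Let $c$ vanish at all such states. Comparing $\boldsymbol w^g=\chi(N\cup E\cup\{g\})$ with the same state minus one branch shows that every branch coefficient is zero. Next, start from $\chi(\{g(n),n\})$ and grow a spanning tree, adding one branch and one bus at a time. Comparing consecutive states gives $c_j=0$ for each bus $j\ne n$. Finally, $c(\boldsymbol w^g)=0$ gives $c_g=-c_n$ for every $g\in G$.

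Thus $c$ is a multiple of $u(G)-u_n$. The polytope is full-dimensional by Proposition 3, so (T1) applies. $\square$

### EC.2.3. Proof of Corollary 2

COROLLARY 2. *Let $(N,E)$ be complete, with one generator per bus.*

*(a) $\operatorname{conv}(H)$ is full-dimensional exactly when $|N|\ge2$, and $f_N\ge0$ defines a facet exactly when $|N|\ge2$.*

*(b) For $n\in N$, each of $f_{\{n\}}\ge0$ and $u(G)\ge u_n$ defines a facet exactly when $|N|\ge3$.*

*Proof.* If $|N|=1$, then $H=\{(0,0),(1,1)\}$. Its convex hull is not full-dimensional. All three inequalities hold with equality throughout $H$, so none defines a facet.

If $|N|\ge2$, Proposition 3 applies. In a complete graph, (i) always holds, and (ii) says that $|N\setminus S|\ne1$. This settles the dimension and the claims about $f_N$ and $f_{\{n\}}$.

Proposition 4 covers (3) when $|N|\ge3$. When $N=\{n,j\}$, we have $u(G)-u_n=f_N+(u_j-u_{nj})$, so (3) does not define a facet, by (T2). $\square$
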